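# On the Achlioptas–McSherry Theorem for Spectral Learning of Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achlioptas and McSherry proved that recursive spectral projection and single-linkage clustering correctly separates a mixture of concentrated distributions whose means are far enough apart. We give a short, self-contained proof, for the same algorithm and with the same constants. The first wrong cut would exhibit two means whose difference is short both inside the spectral subspace and orthogonal to it. The first fact comes from exchanging one edge of a spanning tree, and the second from counting dimensions. The argument applies directly to the true means, so the separation hypothesis never has to be transferred to the sample, and it works under slightly weaker assumptions. It also shows that fresh training data at each level of the recursion is unnecessary: three fixed blocks suffice to separate every sample in one run.

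**Keywords:** mixtures of distributions, spectral projection, single-linkage clustering, concentrated distributions, sample splitting.

## 1 Introduction

To sample from a mixture of distributions $D_1,\dots,D_k$ on $\mathbb R^d$, one picks a hidden label $i$ with probability $w_i$ and then draws a point from $D_i$. Write $\mu_i$ for the mean of $D_i$ and $\sigma_i^2$ for its largest variance in any direction. The question is how far apart the means must be for an efficient algorithm to recover the labels.

For Gaussians, Dasgupta [4] used random projection and needed separation growing as $d^{1/2}$. Dasgupta and Schulman [5] and Arora and Kannan [2] lowered this to $d^{1/4}$. Vempala and Wang [11] removed the polynomial dependence on $d$ for spherical Gaussians by projecting onto the top singular vectors of the data. Kannan, Salmasian and Vempala [7] extended that method to log-concave components.

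Achlioptas and McSherry [1] showed that separation $4\sigma_i(1/w_i+1/w_j)^{1/2}$ for all $i\ne j$, plus a concentration term, is enough. In their theorem two narrow components may lie close together even if a third is very wide. This is why their algorithm is recursive.

We know of no other proof of that theorem. Kumar and Kannan [8] and Awasthi and Sheffet [3] measure separation against the noise of the entire data set. The short analyses of Vu [12] and Mitra [10] use one variance bound for all components. Diakonikolas, Kane, Lee and Pittas [6] allow individual variances and heavy tails, and obtain an approximate clustering through list-decodable mean estimation and convex programming.

The proof in [1] first establishes a theorem about sample statistics and then reduces the distributional theorem to it. The reduction derives a separation condition for the sample means of every training block and recenters the test points at those means. It then compares the empirically widest component with the true variances, which requires two-sided estimates of the sample variances.

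Here we dispense with that reduction. A wrong cut forces *every* label to have a close neighbor in the projection, for *any* choice of centers. We may therefore use the true means and the truly widest component from the start. Sample statistics enter only in bounding the part of $\mu_i-\mu_j$ that the projection discards. For that part, a dimension count replaces the optimal low-rank approximation theorem and the matrix norm estimates. The sample variances are needed only from above, and the two terms of the separation combine as a sum of squares.

The algorithm, the inequality in Lemma 1, the focus on a widest component, and the union bound over label sets are due to [1]. The dimension count is the classical one behind the Courant–Fischer theorem. Treating projected noise separately from the displacement of the true means goes back to McSherry [9]; see also [12].

## 2 The Technique

Throughout, $k\ge2$, all weights are positive, and logarithms are natural. For a set $T$ of labeled samples, $\bar w_u$, $\bar\mu_u$ and $\bar C_u$ denote the fraction, mean and covariance matrix of the samples with label $u$. We write $\bar\sigma_u^2$ for the largest eigenvalue of $\bar C_u$. A sample used as a subscript stands for its label, as in $\mu_x$.

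Let $P_T$ be the orthogonal projection onto the top $k$ eigenvectors of $\sum_{x\in T}xx^{\top}$, with ties broken by a fixed rule. If $d\le k$, then $P_T=I$.

### 2.1 What Spectral Projection Discards

**Lemma 1.** *If $T$ has at most $k$ labels and $\bar\sigma_u\le\tau$ for each of them, then for any two labels $i\neq j$,*
$$\|(I-P_T)(\bar\mu_i-\bar\mu_j)\|\le\tau\,(1/\bar w_i+1/\bar w_j)^{1/2}.$$

*Proof.* We may assume $d>k$. Consider the quadratic form
$$q(v)=\frac1{|T|}\sum_{x\in T}(v\cdot x)^2=\sum_u\bar w_u\big[(v\cdot\bar\mu_u)^2+v^{\top}\bar C_uv\big].$$
The span of its top $k+1$ eigenvectors contains a unit vector $z$ orthogonal to all the $\bar\mu_u$. If $v$ is a unit vector with $P_Tv=0$, the $(k+1)$-st eigenvalue is at least $q(v)$ and at most $q(z)$. Starting with Cauchy–Schwarz, we get
$$\frac{\big(v\cdot(\bar\mu_i-\bar\mu_j)\big)^2}{1/\bar w_i+1/\bar w_j}\le \bar w_i(v\cdot\bar\mu_i)^2+\bar w_j(v\cdot\bar\mu_j)^2\le q(v)\le q(z)\le\tau^2.$$
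Now maximize over $v$. □

### 2.2 What a Wrong Cut Reveals

The basic step of [1] takes a training set $T$ and a set $S$ to be cut.

**Separate**$(T,S)$:

1. Build a minimum spanning tree of $S$, giving the edge $xy$ length $\|P_T(x-y)\|$.
2. Delete a longest edge and return the two components.

**Lemma 2.** *Suppose $S$ has at least two labels and* **Separate**$(T,S)$ *splits one of them. Choose any centers $c_u\in\mathbb R^d$ and let $r=\max_{x\in S}\|P_T(x-c_x)\|$. Then for every label $i$ of $S$ there is another label $j$ of $S$ with*
$$\|P_T(c_i-c_j)\|\le4r.$$

*Proof.* Let $x,x'$ have the same label and lie on opposite sides of the cut. No tree edge is longer than $xx'$, since otherwise replacing the deleted edge by $xx'$ would give a lighter tree. Some tree edge $yy'$ joins label $i$ to a label $j\ne i$. Hence
$$\|P_T(c_i-c_j)\|\le\|P_T(y-y')\|+2r\le\|P_T(x-x')\|+2r\le4r.\qquad\square$$

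### 2.3 The First Wrong Cut of the Recursion

The full algorithm of [1] divides the samples into training blocks $A_1,\dots,A_k$, with union $A$, and a further set $B$. It then calls **Segment**$(A\cup B,1)$.

**Segment**$(S,\ell)$:

1. Set $[L,R]=$ **Separate**$(S\cap A_\ell,\ S\setminus A_\ell)$.
2. If $\ell<k$, call **Segment**$(L,\ell+1)$ and **Segment**$(R,\ell+1)$.

A call is *wrong* if $S$ has at least two labels and some label occurs in both $L$ and $R$. The hierarchy is *label-respecting* if no call is wrong. For a set $V$ of labels, let $P_{\ell,V}$ be the projection $P_T$, where $T$ consists of the samples of $A_\ell$ with labels in $V$.

Suppose every block contains every label. Take a wrong call **Segment**$(S,\ell)$ with $\ell$ least, and let $V$ be the set of labels in $S$. Each ancestor of this call kept the labels intact and sent at least one label to its other child. So $S$ consists of all samples of $A_\ell\cup\dots\cup A_k\cup B$ with labels in $V$, and
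$$2\le|V|\le k-\ell+1,\qquad\text{with } |V|=k \text{ if } \ell=1.\tag{1}$$
In particular $\ell<k$, so $S\setminus A_\ell$ still has every label in $V$. Thus:

> $(\ast)$ The first wrong call uses the projection $P_{\ell,V}$ for a pair $(\ell,V)$ satisfying (1). It cuts a set that is disjoint from $A_\ell$ and has label set $V$.

Restricting $A_\ell$ to the labels in $V$ preserves their sample means and covariances, and can only increase their weights. So Lemma 1 applies to $P_{\ell,V}$ with the statistics of $A_\ell$, for any $\tau\ge\max_{u\in V}\bar\sigma_u$.

This already gives the deterministic result of [1], which we record although Section 3 does not need it.

**Theorem 1.** *Suppose every block contains every label. For each $(\ell,V)$ satisfying (1), take sample statistics in $A_\ell$ and let $i\in V$ maximize $\bar\sigma_i$. Let $r$ be the maximum of $\|P_{\ell,V}(x-\bar\mu_x)\|$ over the samples of $A_{\ell+1}\cup\dots\cup A_k\cup B$ with labels in $V$. If in each case*
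$$\|\bar\mu_i-\bar\mu_j\|^2>\bar\sigma_i^2(1/\bar w_i+1/\bar w_j)+16r^2\qquad\text{for all } j\in V\setminus\{i\},$$
*then the hierarchy is label-respecting.*

*Proof.* At a first wrong call, Lemma 2 with $c_u=\bar\mu_u$ gives a label $j\neq i$ with $\|P_{\ell,V}(\bar\mu_i-\bar\mu_j)\|\le4r$. Lemma 1 with $\tau=\bar\sigma_i$ and Pythagoras then contradict the hypothesis. □

Theorems 3 and 4 of [1] compare $\|\bar\mu_i-\bar\mu_j\|$ with the sum $\bar\sigma_i(1/\bar w_i+1/\bar w_j)^{1/2}+4r$. Exceeding that sum implies our condition, and so does equaling it when both terms are positive.

## 3 The Theorem for Concentrated Mixtures

Following [1], a distribution with mean $\mu$ is *$f$-concentrated* if
$$\Pr\big[\,|v\cdot(x-\mu)|>f(s)\,\big]\le s$$
for every unit vector $v$ and every $s\in(0,1)$. It is *$g$-convergent*, for an integer-valued $g$, if a sample of size at least $g(\eta)$ satisfies
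$$\|\bar\mu-\mu\|\le\sigma/8\qquad\text{and}\qquad\bar\sigma\le2\sigma$$
with probability at least $1-\eta$. The definition in [1] also requires $\bar\sigma\ge\sigma/2$, which we do not use.

We need one estimate for training samples and one for test samples.

**Lemma 3.** *Let $D_u$ be $g_u$-convergent, and let $T$ consist of at least $(g_u(\eta)+8\log(1/\eta))/w_u$ independent samples from the mixture. With probability at least $1-2\eta$,*
$$\bar w_u\ge w_u/2,\qquad\bar\sigma_u^2\le\tfrac92\sigma_u^2,\qquad\|\bar\mu_u-\mu_u\|\le\sigma_u.\tag{2}$$

*Proof.* Put $g=g_u(\eta)$ and $t=\log(1/\eta)$. The number $N$ of samples with label $u$ is binomial with mean $\lambda\ge g+8t$. Chernoff's bound $\Pr[N\le\lambda-a]\le e^{-a^2/(2\lambda)}$ gives $N\ge\lambda-\sqrt{2\lambda t}$ with probability at least $1-\eta$. The square root is at most $\lambda/2$, and also at most $\lambda/9+9t/2$. So $N\ge\lambda/2$ and $N\ge8g/9$.

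Condition on such an $N$. If $N\ge g$, convergence gives (2). Otherwise add $g-N$ fresh samples from $D_u$. With probability at least $1-\eta$, the enlarged sample has mean $\mu'$ within $\sigma_u/8$ of $\mu_u$, and variance at most $4\sigma_u^2$ along every unit vector $v$. Decomposing this variance over the old and new samples, with $p=N/g\ge8/9$, gives
$$4\sigma_u^2\ge p\,v^{\top}\bar C_uv+\frac p{1-p}\big(v\cdot(\bar\mu_u-\mu')\big)^2.$$
Hence $\bar\sigma_u^2\le\frac92\sigma_u^2$ and $\|\bar\mu_u-\mu'\|\le\sigma_u/\sqrt2$, and (2) follows. □

**Lemma 4.** *If $x$ is $f$-concentrated with mean $\mu$, and $P$ is a fixed orthogonal projection of rank $m$ with $1\le m\le k$, then*
$$\Pr\big[\,\|P(x-\mu)\|>\sqrt k\,f(s)\,\big]\le4s.$$

*Proof.* We use the standard device of averaging over a direction. Let $\theta$ be a uniformly random unit vector in the range of $P$, independent of $x$. Then $\Pr[\,|\theta\cdot P(x-\mu)|>f(s)\,]\le s$. So it suffices to show that each fixed $y$ in that range has $|\theta\cdot y|\ge\|y\|/\sqrt m$ with probability at least $1/4$.

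This is trivial if $m=1$ or $y=0$. Otherwise the probability equals
$$\Pr\big[\gamma_1^2\ge(\gamma_2^2+\dots+\gamma_m^2)/(m-1)\big]$$
for independent standard normals $\gamma_1,\dots,\gamma_m$. The function $a\mapsto\Pr[\gamma_1^2\ge a]$ is convex on $[0,\infty)$, because $\gamma_1^2$ has decreasing density. By Jensen's inequality, the probability is at least $\Pr[\gamma_1^2\ge1]>1/4$. □

**Theorem 2.** *Let each $D_u$ be $f_u$-concentrated and $g_u$-convergent, and let $0<\delta<1$. Divide $n$ independent samples from the mixture, without looking at them, into $A_1,\dots,A_k,B$ with*
$$|A_\ell|\ge\max_u\frac{g_u(\delta/k^2)+8\log(k^2/\delta)}{w_u}\qquad\text{for every }\ell.$$
*Put $s=\delta/(nk2^k)$ and $\rho_i=\sqrt k\,\max_{u:\,\sigma_u\le\sigma_i}f_u(s)$. If*
$$\|\mu_i-\mu_j\|^2>16\sigma_i^2(1/w_i+1/w_j)+16\rho_i^2\qquad\text{for all } i\ne j,\tag{3}$$
*then* **Segment**$(A\cup B,1)$ *is label-respecting with probability at least $1-3\delta$.*

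*Proof.* By Lemma 3, (2) holds for all blocks and labels except with probability $2\delta$. In particular, every block then contains every label.

The number of pairs $(\ell,V)$ that satisfy (1) and have a given label $u$ in $V$ is
$$1+\sum_{V\ni u,\ |V|\ge2}(k-|V|)\ \le\ \sum_{V\ni u}(k-|V|)\ =\ (k-1)2^{k-2}.$$
A sample outside $A_\ell$ is independent of $P_{\ell,V}$. So by Lemma 4, except with probability $n\cdot k2^{k-2}\cdot4s=\delta$, all pairs satisfying (1) have
$$\|P_{\ell,V}(x-\mu_x)\|\le\sqrt k\,f_x(s)\qquad\text{for every sample } x\notin A_\ell\text{ with label in } V.\tag{4}$$

Assume (2) and (4), and suppose some call is wrong. Take $(\ell,V)$ from $(\ast)$, write $P=P_{\ell,V}$, and let $i\in V$ maximize $\sigma_i$. By (4) and Lemma 2 with $c_u=\mu_u$, some $j\in V\setminus\{i\}$ has
$$\|P(\mu_i-\mu_j)\|\le4\rho_i.\tag{5}$$
By (2) and Lemma 1 with $\tau^2=\frac92\sigma_i^2$,
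$$\|(I-P)(\mu_i-\mu_j)\|\le3\sigma_i(1/w_i+1/w_j)^{1/2}+2\sigma_i\le4\sigma_i(1/w_i+1/w_j)^{1/2},\tag{6}$$
where the last step uses $1/w_i+1/w_j\ge4$. Adding the squares of (5) and (6) contradicts (3). □

This contains the main theorem of [1], their Theorem 5. Its hypothesis is
$$\|\mu_i-\mu_j\|>4\sigma_i(1/w_i+1/w_j)^{1/2}+4\sqrt k\max_{\sigma_u<4\sigma_i}f_u(s),$$
which implies (3). (For a point mass, take $f_u=0$.) The Gaussian and log-concave cases are obtained as in [1], by substituting known functions $f$ and $g$. For example, a Gaussian has $f(s)=\sigma\sqrt{2\log(2/s)}$, so $\rho_i=O\big(\sigma_i\sqrt{k\log(nk/\delta)+k^2}\big)$.

**Remark.** We have made one correction to the statement. In [1], $n$ counts only $B$, while $A$ may be arbitrarily large. Since **Segment** also cuts samples of $A$, the separation must depend on $|A|$. To see this, fix two Gaussians on a line and let $|A|\to\infty$. The first cut is a threshold, and with probability tending to one no threshold separates the labels in $A_2$. If one keeps $n=|B|$ in the definition of $s$, our proof gives failure probability at most $(3+|A|/|B|)\delta$.

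**Remark.** Most of the work in Lemmas 3 and 4 serves only to secure the constants printed in [1], at two places where the argument there falls short. A block of the stated size can contain fewer than $g_u$ samples of label $u$ with probability close to $1/2$. Also, a union bound over $n$ samples, $k2^k$ projections and $k$ coordinates gives $k\delta$ rather than $\delta$. If one allows $2g_u$ in place of $g_u$, Lemma 3 is immediate from Chernoff's bound. If one allows $s/k$ in place of $s$, that union bound replaces both Lemma 4 and the count of pairs.

## 4 Three Blocks Suffice

**Segment** discards one training block at each level. To classify all the samples, [1] runs it a second time with $A$ and $B$ exchanged and then matches the two answers. Our proof shows that this can be avoided. The edge exchange in Lemma 2 is valid for arbitrary edge lengths, so different edges may be measured with different projections. We apply the familiar idea of cross-training, used in [9], to pairs of samples.

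Divide all $n$ samples, without looking at them, into blocks $A_1,A_2,A_3$. Starting from the whole sample, apply the following step recursively for $k-1$ levels.

**Split**$(S)$:

1. Give the edge $xy$ length $\|P_{S\cap A_\ell}(x-y)\|$, where $A_\ell$ is the first block containing neither $x$ nor $y$.
2. Delete a longest edge from a minimum spanning tree of $S$ and return the two components.

If $S$ misses a block, leave it uncut.

**Theorem 3.** *Let the mixture be as in Theorem 2 and satisfy (3). Put $\eta=\delta/(3k)$, and let each of the three blocks have at least $\max_u(g_u(\eta)+8\log(1/\eta))/w_u$ samples. With probability at least $1-3\delta$, for every label the set of all samples with that label is a node of the hierarchy.*

*Proof.* By Lemma 3, (2) holds for all blocks and labels except with probability $2\delta$. Each sample $x$ lies outside two blocks, and its label lies in $2^{k-1}$ sets $V$. For each such pair $(\ell,V)$, (4) can fail at $x$ only if one of at most $k$ orthonormal coordinates of $P_{\ell,V}(x-\mu_x)$ exceeds $f_x(s)$ in absolute value. So (4) holds for all $(\ell,V)$ except with probability $n2^kks=\delta$.

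Assume both events, and consider a first cut that splits a label in a set $S$ with at least two labels. Then $S$ consists of all samples with labels in some set $V$. Let $i\in V$ maximize $\sigma_i$. By (4), every edge within a label has length at most $2\rho_i$. By the exchange in Lemma 2, so does every tree edge.

Take a tree edge from label $i$ to a label $j\ne i$, and let $P$ be the projection that measures it. Then (4) gives (5), and (6) holds as before, contradicting (3).

So each cut of a set with several labels divides those labels into two nonempty groups. After $k-1$ levels, every label has been isolated. □
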